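\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Grp}{\mathscr{G}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\mean}[1]{\langle #1\rangle}
\DeclareMathOperator{\Div}{div}
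\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\proj}{proj}
\let\phi\varphi
\let\epsilon\varepsilon

\title{Dynamic inverse problems: Known stirring can make\\ impedance tomography H\"older or Lipschitz stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stability of Electrical Impedance Tomography (EIT) in dimension $d \ge 2$ when the conductivity is carried, without diffusion, by a known incompressible flow.
Each data frame is a single number, measured on as few as two electrodes.
For a medium at rest, even complete boundary data give only logarithmic stability.
On a finite time window, we prove H\"older stability for almost every flow of a given finite smoothness, for conductivities that are bounded in $C^{1,\beta}$ and known near the boundary.
The reconstruction is direct, and never solves the conductivity equation.
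For infinitely smooth flows, no such estimate holds.
On an infinite time horizon, a Baire-generic smooth flow gives Lipschitz stability in $L^1$ for \emph{all} measurable conductivities between two positive bounds.
Finally, if we may stir freely between frames, a single-loop online algorithm reaches the error $k^{-s/(2s+2d)}$ after $k$ frames of constant noise level, for conductivities of $L^1$-smoothness $s \le 1$.
This covers inclusions, and we show that no stirring strategy and no estimator has a better worst-case rate.
\end{abstract}

\section{Introduction and Motivation}
\label{sec:intro}

Electrical Impedance Tomography (EIT) aims to find the conductivity inside a body from currents and voltages on its boundary.
For a body at rest, this problem is severely ill-posed.
Even for smooth conductivities and complete boundary data, stability is only logarithmic \cite{alessandrini,mandache}, and so are the best statistical convergence rates \cite{abraham}.
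Lipschitz stability is available on suitable finite-dimensional classes of conductivities \cite{av,harrach}.

In flow monitoring, the body is not at rest.
Jauhiainen, Nabou, and Valkonen \cite{jnv} have developed single-loop online algorithms for this setting, on an infinite time horizon.
Their analysis draws on the growth of the data term of each separate frame.
With finitely many electrodes, such a term controls only finitely many directions.
Any further information has to come from the dynamics, which are expected in \cite{jnvreg} to provide a temporal super-resolution.
We ask how much they can provide.
It turns out that a known flow can remove the severe ill-posedness altogether.

\paragraph{Mathematical model of EIT}

Let $\Omega \subset \R^d$, $d \ge 2$, be a bounded connected domain with smooth boundary.
The electrodes $\Sigma_i \subset \partial\Omega$ are finitely many, at least two, non-empty relatively open sets with disjoint closures.
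We fix contact impedances $\zeta_i>0$, and electrode potentials $U_i$ that are not all equal.
For a conductivity $x$, the potential $u=u_x$ of the Complete Electrode Model \cite{sci} solves
\begin{equation}
    \label{eq:cem}
    \Div(x\nabla u)=0 \text{ in } \Omega,
    \qquad
    u+\zeta_i x\partial_\nu u=U_i \text{ on } \Sigma_i,
    \qquad
    x\partial_\nu u=0 \text{ on } \partial\Omega\setminus\textstyle\bigcup_i\Sigma_i.
\end{equation}
We only measure the power $\sum_i U_i\int_{\Sigma_i}x\partial_\nu u$, which equals
\begin{equation}
    \label{eq:power}
    W(x):=\min_{u \in H^1(\Omega)}\ \int_\Omega x\nabla u\cdot\nabla u+\sum_i\frac{1}{\zeta_i}\int_{\Sigma_i}(u-U_i)^2.
\end{equation}
For two electrodes at potentials one and zero, this is the current between them.
Given $0<x_m<x_M$, the admissible conductivities are
\[
    \X:=\{x \in L^\infty(\Omega) \mid x_m \le x \le x_M\}.
\]

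\paragraph{Dynamic measurement framework}

Let $v(t)$ be a divergence-free velocity field that vanishes on $\partial\Omega$.
Its flow maps, defined by $\partial_t\phi_t=v(t)\circ\phi_t$ and $\phi_0=\Id$, preserve volume.
The transport equation carries an initial conductivity $x$ to $x\circ\phi_t^{-1}$, so we observe samples of the scalar signal
\begin{equation}
    \label{eq:signal}
    f_x(t):=W(x\circ\phi_t^{-1}).
\end{equation}
The task is to recover $x$ from $v$ and $f_x$.
Transport preserves all $L^p$ norms.
An error bound for $x$ is therefore an error bound for the moving conductivity at all times.

\paragraph{Contributions}

Our results distinguish between finite and infinite time horizons.
\begin{enumerate}[label=(\roman*)]
    \item \textbf{H\"older stability on a finite window.}
    In Sections~\ref{sec:diff} and~\ref{sec:holder} we treat conductivities that are bounded in $C^{1,\beta}$ and known near the boundary.
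    We reconstruct them at a H\"older rate (Theorem~\ref{thm:holder}), provided that the flow satisfies an excitation condition.
    Any flow in our finite smoothness classes satisfies it almost surely after an arbitrarily weak Gaussian perturbation (Theorem~\ref{thm:generic}).
    The reconstruction uses neither the positions of the electrodes nor their contact impedances.
    For flows of class $C^\infty$, H\"older stability always fails (Theorem~\ref{thm:limits}).

    \item \textbf{Lipschitz stability on an infinite horizon.}
    In Section~\ref{sec:infinite} we show that a Baire-generic smooth flow, however slow, satisfies
    \[
        \norm{x-\tilde x}_{L^1(\Omega)} \le C\limsup_{k\to\infty}|f_x(k)-f_{\tilde x}(k)|
        \quad\text{for all}\quad x,\tilde x \in \X
    \]
    (Theorem~\ref{thm:lipschitz}).
    No smoothness or compactness prior is needed.
    For comparison, the preprint \cite{openai} reports that in a three-dimensional medium at rest, complete boundary data do not even determine a bounded measurable conductivity.

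    \item \textbf{The optimal online rate.}
    If the stirring between frames may be chosen freely from past data, a single-loop algorithm attains the expected $L^1$ error $O(k^{-s/(2s+2d)})$ for conductivities of $L^1$-smoothness $s \le 1$ (Theorem~\ref{thm:rate}).
    For planar inclusions of bounded perimeter, this is $O(k^{-1/6})$.
    Under Gaussian noise, the rate is minimax optimal on the smoothness class, for any fixed set of electrodes (Theorem~\ref{thm:lower}).
\end{enumerate}
Throughout, the flow is known and there is no diffusion.
The exponent in (i) is not explicit.
The rate in (iii) counts frames, and places no bound on the speed or complexity of the stirring.
We make no claim about the convergence of the algorithms of \cite{jnv}.

Known flow models have long been used in computational process tomography \cite{seppanen}.
The closest stability theory that we know of is that of hybrid imaging, where ultrasound perturbs the medium to produce internal data \cite{abctf,ks}.
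In \cite{abctf}, pressure changes the value of the conductivity.
In \cite{abgns}, compression waves displace an optical absorber.
An incompressible flow only rearranges the values of the conductivity, and in (i) it is not designed or focused.

Several of our tools are borrowed.
Lemma~\ref{lemma:filter} is a constructive relative of the Norris lemma of \cite{hp}, and the use of higher derivatives of the data is in the spirit of \cite{klu}.
Theorem~\ref{thm:limits} uses the entropy method of \cite{mandache}.
Section~\ref{sec:infinite} combines classical laminates \cite{milton} with energy bounds like those of \cite{kss}.
This turns the electrodes into a kind of single-pixel camera \cite{duarte}, which we read by Robbins--Monro iterations \cite{rm}.

\paragraph{Notation and elementary results}

We write $\mean{f}:=|\Omega|^{-1}\int_\Omega f$.
The space $\D$ consists of the smooth divergence-free fields with compact support in $\Omega$, and $e^{tw}$ is the flow of $w \in \D$.
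The positive constants $c$ and $C$ may depend on the fixed data of the problem, but not on the unknown conductivity, the noise realisation, or the number of frames.

The definition \eqref{eq:power} extends to symmetric uniformly elliptic matrix fields $A$.
Write $E=\nabla u_A$ and
$a_A(u,\eta):=\int_\Omega A\nabla u\cdot\nabla\eta+\sum_i\zeta_i^{-1}\int_{\Sigma_i}u\eta$.
The potential $u_A$ is not constant, as it would otherwise equal every $U_i$.
For $F \in L^2(\Omega;\R^d)$, let $\Gamma_AF:=\nabla\eta_F$, where $a_A(\eta_F,\eta)=\int_\Omega F\cdot\nabla\eta$ for all $\eta \in H^1(\Omega)$.
The operator $\Gamma_A$ is self-adjoint, and both $\norm{\Gamma_A}$ and $\norm{E}_{L^2}$ are bounded in terms of the ellipticity constant.
Inserting $u_A+\eta$ in \eqref{eq:power} gives
\begin{equation}
    \label{eq:energy}
    W(A+h)=W(A)+\int_\Omega hE\cdot E+\min_{\eta \in H^1(\Omega)}\Bigl(2\int_\Omega hE\cdot\nabla\eta+a_{A+h}(\eta,\eta)\Bigr).
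\end{equation}
The minimum equals $-\int_\Omega hE\cdot\Gamma_{A+h}hE$, and $\Gamma_{A+h}=(\Id+\Gamma_Ah)^{-1}\Gamma_A$.
Thus, for small $\norm{h}_{L^\infty}$,
\begin{equation}
    \label{eq:series}
    W(A+h)=W(A)+\sum_{j=0}^\infty(-1)^j\int_\Omega hE\cdot(\Gamma_Ah)^jE.
\end{equation}
It also follows from \eqref{eq:energy} that
\begin{equation}
    \label{eq:continuity}
    |W(\tilde x)-W(x)| \le C\int_\Omega|\tilde x-x|\,|\nabla u_x|^2
    \qquad (x,\tilde x \in \X).
\end{equation}
In particular, $W$ is continuous on $\X$ in the $L^1$ topology.

\section{Differential estimation along a flow}
\label{sec:diff}

The signal \eqref{eq:signal} records the power along one curve of deformations.
In this section we show that it also reveals the derivatives of the power in directions that the flow never takes.
We state the required property of the flow in Section~\ref{sec:diff:setup}, and construct the estimates in Section~\ref{sec:diff:filters}.
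After rescaling time, the observation window is $[0,1]$.
Here and in Section~\ref{sec:holder}, constants may depend on $v$.

\subsection{Assumptions and basic setup}
\label{sec:diff:setup}

Fix integers $q \ge 0$ and $s_0>d/2+q+3$, and let $\alpha:=2/5$.
We set
\[
    V:=\{w \in H^{s_0}(\Omega;\R^d) \mid \Div w=0,\ w|_{\partial\Omega}=0\}
    \quad\text{and}\quad
    \V_q:=C^{q,\alpha}([0,1];V).
\]
We require that any smooth stirring field can be approximately assembled from the fluctuations of $\partial_t^qv$ during any short interval.

\begin{assumption}[Excitation]
    \label{ass:exc}
    We have $v \in \V_q$, and there exist $C>0$, $\vartheta \in (0,1)$, and an integer $m \ge q+4$ with the following property.
    For every $w \in \D$ and every interval $I \subset [0,1]$ of positive length, there are finitely many times $t_j \in I$ and weights $\omega_j \in \R$ such that
    \[
        \sum_j\omega_j=0,
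        \qquad
        \sum_j|\omega_j| \le C|I|^{\vartheta-1}\norm{w}_{C^m},
        \qquad
        \Bigl\|w-\sum_j\omega_j\partial_t^qv(t_j)\Bigr\|_V \le C|I|^{\vartheta}\norm{w}_{C^m}.
    \]
\end{assumption}

The next result says what we mean by ``almost every flow''; compare the notion of prevalence in \cite{hsy}.
Its proof, which gives explicit weights, is in Appendix~\ref{sec:technical}.

\begin{theorem}[Verification of Assumption~\ref{ass:exc}]
    \label{thm:generic}
    There is a centred Gaussian process $\tilde v$ with paths in $\V_q$ such that, for every $v_0 \in \V_q$ and $\epsilon>0$, the field $v_0+\epsilon\tilde v$ almost surely satisfies Assumption~\ref{ass:exc}.
\end{theorem}

We are given $N$ frames $y_k=f_x(k/N)+n_k$, $k=1,\ldots,N$, and a corruption level $\delta \le 1$ with
\begin{equation}
    \label{eq:noise}
    \frac1N+\max_{l \le N}\Bigl|\frac1N\sum_{k=1}^ln_k\Bigr| \le \delta.
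\end{equation}
The maximum here is at most the root mean square of the noise.

\subsection{Estimates of derivatives along stirring fields}
\label{sec:diff:filters}

On the open set of those $\phi \in C^1(\bar\Omega;\R^d)$ for which $\det D\phi>0$, define
\[
    \Phi_x(\phi):=W\bigl(x\,(D\phi)^{-1}(D\phi)^{-\top}\bigr).
\]
If $\phi$ is a volume-preserving diffeomorphism of $\bar\Omega$ that fixes each boundary point, a change of variables in \eqref{eq:power} gives $\Phi_x(\phi)=W(x\circ\phi^{-1})$.
Hence $f_x(t)=\Phi_x(\phi_t)$.
For a smooth function $\Psi$ on this open set, and $w \in \D$, let
\[
    \norm{\Psi}_n:=\max_{0 \le j \le n}\sup_{t \in [0,1]}\norm{\Psi^{(j)}(\phi_t)}
    \quad\text{and}\quad
    X_w\Psi(\phi):=\Psi'(\phi)[w\circ\phi]=\partial_t\Psi(e^{tw}\circ\phi)|_{t=0}.
\]
By \eqref{eq:series}, $\Phi_x$ is smooth, with derivatives bounded independently of $x \in \X$.
The $j$th derivative of $\phi\mapsto w\circ\phi$, as a map from $C^1$ to $C^1$, is bounded at $\phi_t$ by $C\norm{w}_{C^{j+1}}$.
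Therefore
\begin{equation}
    \label{eq:bounds}
    \norm{\Phi_x}_n \le C_n
    \quad\text{and}\quad
    \norm{X_w\Psi}_n \le C_n\norm{w}_{C^{n+1}}\norm{\Psi}_{n+1}.
\end{equation}

\begin{lemma}[Structure of the signal]
    \label{lemma:signal}
    Let $v \in \V_q$ and $\norm{\Psi}_{q+2} \le \Lambda$.
    Set $f(t):=\Psi(\phi_t)$, and define $\ell_t \in V^*$ by $\ell_t(w):=\Psi'(\phi_t)[w\circ\phi_t]$.
    Then $\norm{f}_{C^{q+1,\alpha}} \le C\Lambda$ and
    \[
        f^{(q+1)}(t)=\ell_t(\partial_t^qv(t))+\rho(t),
        \quad\text{where}\quad
        \norm{\ell}_{C^1([0,1];V^*)}+\norm{\rho}_{C^1} \le C\Lambda.
    \]
\end{lemma}

\begin{proof}
    Sobolev extension and embedding map $V$ boundedly into $C^{q+3}_b(\R^d;\R^d)$.
    Hence the operator $w\mapsto w\circ\phi$ from $V$ to $C^1(\bar\Omega;\R^d)$ is a $C^{q+1}$ function of $\phi \in C^1$.
    The equation $\partial_t\phi_t=v(t)\circ\phi_t$ then shows that $t\mapsto\phi_t \in C^1$ is of class $C^{q+1}$.
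    By the chain rule, $\norm{\ell}_{C^{q+1}([0,1];V^*)} \le C\Lambda$.
    Differentiating $f'(t)=\ell_t(v(t))$ a further $q$ times gives the claims, with $\rho=\sum_{j=1}^q\binom qj(\partial_t^j\ell)(\partial_t^{q-j}v)$.
\end{proof}

By a \emph{filter} we mean a linear map $T$ on functions $y:[0,1]\to\R$ such that each $Ty(t)$ is a finite linear combination of values of $y$.

\begin{lemma}[One derivative]
    \label{lemma:filter}
    Suppose Assumption~\ref{ass:exc} holds, and let $\theta_1:=\alpha\vartheta/(q+1+\alpha)$.
    For each $w \in \D$ and $\epsilon \in (0,1]$, there is a filter $T$, depending only on $v$, $w$, and $\epsilon$, with the following property.
    If $\norm{\Psi}_{q+2} \le \Lambda$ and $\sup_t|y(t)-\Psi(\phi_t)| \le \Lambda\epsilon$, then
    \[
        \sup_t|Ty(t)-X_w\Psi(\phi_t)| \le C\Lambda\norm{w}_{C^m}\epsilon^{\theta_1}.
    \]
\end{lemma}

\begin{proof}
    Let $h:=\epsilon^{1/(q+1+\alpha)}/(2q+2)$.
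    Let $D_hy(t)$ be the one-sided difference quotient of order $q+1$ and step $h$, taken towards the farther endpoint of $[0,1]$.
    In the notation of Lemma~\ref{lemma:signal},
    \[
        |D_hy-f^{(q+1)}| \le C\Lambda(\epsilon h^{-q-1}+h^\alpha) \le C\Lambda h^\alpha.
    \]
    Given $t$, pick an interval $I \subset [0,1]$ of length $h^\alpha$ that contains $t$.
    With $t_j$ and $\omega_j$ from Assumption~\ref{ass:exc}, set $Ty(t):=\sum_j\omega_jD_hy(t_j)$.
    Since $\ell$ and $\rho$ are Lipschitz,
    \[
        D_hy(t_j)=\ell_t(\partial_t^qv(t_j))+\rho(t)+O(\Lambda|I|).
    \]
    Summing against $\omega_j$ removes $\rho(t)$, and leaves $Ty(t)=\ell_t(w)+O(\Lambda\norm{w}_{C^m}|I|^\vartheta)$.
    Finally, $\ell_t(w)=X_w\Psi(\phi_t)$.
\end{proof}

The output of this filter has the same form as its input, so we can iterate.

\begin{corollary}[Up to three derivatives]
    \label{cor:jets}
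    Suppose Assumption~\ref{ass:exc} holds, and let $\theta_2:=\theta_1^3/2$.
    For $w_1,\ldots,w_n \in \D$ with $n \le 3$, there are weights $\pi_k$, depending only on $v$, the $w_i$, $N$, and $\delta$, such that for all $x \in \X$ and all data satisfying \eqref{eq:noise},
    \[
        \Bigl|\sum_{k=1}^N\pi_ky_k-X_{w_n}\cdots X_{w_1}\Phi_x(\Id)\Bigr| \le C\delta^{\theta_2}\prod_{i=1}^n\norm{w_i}_{C^m}.
    \]
\end{corollary}

\begin{proof}
    Let $y(t)$ be the average of the $\lceil N\sqrt\delta\rceil$ consecutive frames nearest to $t$.
    Since $f_x$ is Lipschitz, \eqref{eq:noise} gives $|y-f_x| \le C\sqrt\delta$.
    Apply Lemma~\ref{lemma:filter} successively to $\Phi_x$, $X_{w_1}\Phi_x$, and $X_{w_2}X_{w_1}\Phi_x$, with $\epsilon=\delta^{1/2}$, $\delta^{\theta_1/2}$, and $\delta^{\theta_1^2/2}$.
    The required norm bounds follow from \eqref{eq:bounds} and $m \ge q+4$.
    Stop after $n$ steps, and evaluate at $t=0$.
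\end{proof}

\section{H\"older stable reconstruction on a finite window}
\label{sec:holder}

Fix $\beta \in (0,1/2]$, a bound $R>x_M$, and a compact set $K \subset \Omega$ with non-empty interior.
We work with the class
\[
    \X^\beta:=\{x \in \X \mid \norm{x}_{C^{1,\beta}(\bar\Omega)} \le R\}.
\]
By interior Schauder estimates, $u_x$ is bounded in $C^2$ on compact subsets of $\Omega$, uniformly over this class.

Our idea is to take the fields $w_i$ to be small disjoint eddies near a point $z$.
The second derivative of the power is then quadratic in $\nabla\log x(z)$, and the third derivative is cubic.
Both are quadratic in the unknown electric field, which can therefore be eliminated.
We derive this structure in Section~\ref{sec:holder:local}, use it in Section~\ref{sec:holder:alg}, and show its limits in Section~\ref{sec:holder:limits}.

\subsection{Local structure of the second and third derivatives}
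\label{sec:holder:local}

Let $G$ be the Newtonian kernel, so that $\Delta G$ is the Dirac mass at the origin, and let $\Gamma F:=\nabla(G*\Div F)$ on $\R^d$.
A \emph{probe} $\psi$ is a pair or a triple of functions $\psi_i \in C_c^\infty(\R^d)$ with disjoint supports.
For $b,e \in \R^d$, and $\partial_b:=b\cdot\nabla$, we associate with it the polynomial
\[
    P_\psi(b,e):=
    \begin{cases}
        -2\int\partial_b\psi_1\;e\cdot\Gamma(e\,\partial_b\psi_2) & \text{for a pair},
        \\[2pt]
        -2\sum_{\text{cyc}}\int\partial_b\psi_1\;\Gamma(e\,\partial_b\psi_2)\cdot\Gamma(e\,\partial_b\psi_3) & \text{for a triple}.
    \end{cases}
\]
The sum runs over the three cyclic permutations of the indices.

\begin{lemma}[Freezing the coefficients]
    \label{lemma:freeze}
    Let $\psi=(\psi_1,\ldots,\psi_n)$ be a probe, and $J$ a skew-symmetric matrix.
    For $z \in K$ and small $r>0$, define $w_i \in \D$ by $w_i(p):=J^\top(\nabla\psi_i)((p-z)/r)$.
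    Then, for all $x \in \X^\beta$,
    \[
        |r^{-d}X_{w_n}\cdots X_{w_1}\Phi_x(\Id)-P_\psi(b,e)| \le Cr^\beta,
    \]
    where
    \begin{equation}
        \label{eq:be}
        b=b(z):=J\nabla\log x(z)
        \quad\text{and}\quad
        e=e(z):=\sqrt{x(z)}\,\nabla u_x(z).
    \end{equation}
\end{lemma}

\begin{proof}
    The derivative in question is $\partial_{t_1}\cdots\partial_{t_n}\Phi_x(e^{t_1w_1}\circ\cdots\circ e^{t_nw_n})$ at zero.
    As the supports are disjoint, the transported conductivity is $x+\sum_i(x\circ e^{-t_iw_i}-x)$.
    The $i$th summand is continuously differentiable in $t_i$ with values in $L^\infty$, with derivative $h_i:=-w_i\cdot\nabla x$ at zero.
    By \eqref{eq:series}, with $E=\nabla u_x$, the derivative therefore equals
    \begin{equation}
        \label{eq:exact}
        -2\int h_1E\cdot\Gamma_x(h_2E)
        \quad\text{or}\quad
        2\sum_{\text{cyc}}\int h_1\,\Gamma_x(h_2E)\cdot\Gamma_x(h_3E).
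    \end{equation}
    Put $\chi_i:=(\partial_b\psi_i)((\,\cdot-z)/r)$ and $F_i:=\chi_ie$.
    These functions and the $h_i$ are supported in $B(z,Cr)$, and
    \begin{equation}
        \label{eq:hi}
        h_i=-x(z)\chi_i+O(r^\beta),
        \qquad
        h_iE=-\sqrt{x(z)}\,F_i+O(r^\beta).
    \end{equation}

    We next compare $\Gamma_x$ with $\Gamma/x(z)$.
    By scaling, $\eta_i:=G*\Div F_i/x(z)$ satisfies
    \[
        |\eta_i(p)| \le Cr^d(r+|p-z|)^{1-d}
        \quad\text{and}\quad
        |\nabla\eta_i(p)| \le Cr^d(r+|p-z|)^{-d}.
    \]
    For $\eta \in H^1(\Omega)$, integration by parts gives
    \[
        a_x(\eta_i,\eta)-\int_\Omega F_i\cdot\nabla\eta
        =\int_\Omega(x-x(z))\nabla\eta_i\cdot\nabla\eta+\int_{\partial\Omega}x(z)\eta\,\partial_\nu\eta_i+\sum_l\frac1{\zeta_l}\int_{\Sigma_l}\eta_i\eta.
    \]
    The boundary terms are $O(r^d)\norm{\eta}_{H^1}$.
    Moreover, $|x(p)-x(z)|^2|\nabla\eta_i(p)|^2 \le Cr^{d+1}|p-z|^{1-d}$, and the last factor is integrable.
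    The coercivity of $a_x$ thus yields
    \[
        \norm{\Gamma_xF_i-\Gamma F_i/x(z)}_{L^2(\Omega)} \le Cr^{(d+1)/2}.
    \]
    Together with \eqref{eq:hi} and $\beta \le 1/2$, this shows that $\Gamma_x(h_iE)=-\Gamma F_i/\sqrt{x(z)}$ up to an $L^2$ error of $O(r^{d/2+\beta})$.
    Since $\norm{\Gamma F_i}_{L^2} \le \norm{F_i}_{L^2} \le Cr^{d/2}$, substitution in \eqref{eq:exact} gives $r^dP_\psi(b,e)+O(r^{d+\beta})$.
\end{proof}

We now extract $b$ from these polynomials.
For a traceless symmetric matrix $S$, define on $\R^d\setminus\{0\}$ the function $H_S:=(S:\nabla^2)G$.
With $\mathbb S$ the unit sphere, set
\[
    Q(S):=(S:\nabla^2)^2G|_{\mathbb S} \in C(\mathbb S)
    \quad\text{and}\quad
    M(S):=\int_{\mathbb S}\bigl(\Id+(d+2)\,p\otimes p\bigr)|\nabla H_S(p)|^2\,dp.
\]
Let $S(b,e)$ be the traceless symmetric part of $b\otimes e$.
Its Frobenius norm satisfies
\begin{equation}
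    \label{eq:S}
    |S(b,e)|^2=\tfrac12|b|^2|e|^2+\bigl(\tfrac12-\tfrac1d\bigr)(b\cdot e)^2 \ge \tfrac12|b|^2|e|^2.
\end{equation}

\begin{lemma}[Elimination of the electric field]
    \label{lemma:algebra}
    The following hold:
    \begin{enumerate}[label=(\roman*),nosep]
        \item There are finitely many probes $\psi^1,\ldots,\psi^l$ and a linear map $\mathcal L$, depending only on $d$, such that for all $b,e \in \R^d$, and $S=S(b,e)$,
        \[
            \mathcal L\bigl(P_{\psi^1}(b,e),\ldots,P_{\psi^l}(b,e)\bigr)=\bigl(Q(S),\,M(S)b\bigr).
        \]
        \item For all traceless symmetric $S$ and $S'$,
        \[
            M(S) \ge c|S|^2\Id,
            \qquad
            \norm{Q(S)} \ge c|S|^2,
            \qquad
            |M(S)-M(S')| \le C\norm{Q(S)-Q(S')}.
        \]
    \end{enumerate}
\end{lemma}

\begin{proof}
    (i): Let $\mathcal P$ be the linear span of all the $P_\psi$.
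    It consists of polynomials of degree at most five, so it is finite-dimensional and closed under pointwise limits.
    Write $H:=H_{S(b,e)}$.
    Away from the origin, $G$ is harmonic, so $H=\partial_b\partial_eG$.
    Hence $\Gamma(e\,\partial_b\psi_i)=\nabla H*\psi_i$ outside the support of $\psi_i$.
    Integrate by parts in the definition of $P_\psi$, and let the $\psi_i$ tend to Dirac masses at distinct points $p_i$.
    It follows that $\mathcal P$ contains, as functions of $(b,e)$,
    \[
        \partial_b\partial_eH(p_1-p_2)
        \quad\text{and}\quad
        \sum_{\text{cyc}}\partial_b\bigl[\nabla H(\,\cdot-p_2)\cdot\nabla H(\,\cdot-p_3)\bigr](p_1).
    \]
    The first expression gives all point values of $Q(S)$.
    Since $Q$ takes values in a finite-dimensional space, finitely many of them determine $Q(S)$ linearly.

    In the second expression, take $p_1=p$, $p_2=0$, and $p_3=-tp$, multiply by $t^{d+1}$, and let $t\to\infty$.
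    The function $H$ is even and homogeneous of degree $-d$.
    Therefore the terms evaluated at $p_1$ and at $p_2$ both tend to $\partial_b\nabla H(p)\cdot\nabla H(p)$, while the third tends to zero.
    Thus $\partial_b|\nabla H|^2(p)$ belongs to $\mathcal P$ for every $p \ne 0$.

    The function $g:=|\nabla H|^2$ is homogeneous of degree $-2d-2$.
    Computing $\int_{|p|>1}\partial_j(p_ig)$ both in polar coordinates and by the divergence theorem, we find
    \[
        \frac1{d+2}\int_{\mathbb S}(\delta_{ij}g+p_i\partial_jg)=-\int_{\mathbb S}p_ip_jg.
    \]
    Hence $M(S)b=-\int_{\mathbb S}p\,\partial_bg(p)\,dp$ has its components in $\mathcal P$.
    It remains to pick probes whose polynomials span $\mathcal P$.

    (ii): If a polynomial $P$ satisfies $P(\nabla)G=0$ away from the origin, then $P(\nabla)G$ is a combination of derivatives of the Dirac mass.
    Applying $\Delta$ shows that $|\xi|^2$ divides $P(\xi)$.
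    Now $|\xi|^2$ is irreducible over $\R$, and it divides $S\xi\cdot\xi$ for a traceless symmetric $S$ only if $S=0$.
    Consequently, $H_S$ and $(S:\nabla^2)(S':\nabla^2)G$ do not vanish identically when $S,S' \ne 0$.
    Homogeneity and compactness then give $M(S) \ge c|S|^2\Id$ and
    \[
        \norm{(S:\nabla^2)(S':\nabla^2)G}_{C(\mathbb S)} \ge c|S||S'|.
    \]
    Applied to $S-S'$ and $S+S'$, the latter reads $\norm{Q(S)-Q(S')} \ge c|S-S'||S+S'|$.
    Taking $S'=0$ proves the second claim.
    The third follows since $M$ is quadratic, so that $|M(S)-M(S')| \le C|S-S'||S+S'|$.
\end{proof}

\begin{example}[The plane]
    For $d=2$, complex notation gives $H(p)=-\operatorname{Re}(be/p^2)/(2\pi)$.
    Thus $\norm{Q(S)}=3|b|^2|e|^2/\pi$ and $M(S)=2\norm{Q(S)}\Id$.
    Wherever $b,e \ne 0$, we get $b$ as the third-order quantity $M(S)b$ divided by the second-order quantity $2\norm{Q(S)}$.
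\end{example}

\subsection{The reconstruction and its error}
\label{sec:holder:alg}

The elimination degenerates where the electric field vanishes.
The next lemma shows that this affects only a small set.

\begin{lemma}[Sublevel sets of the field]
    \label{lemma:sublevel}
    There is $\theta_3>0$ such that $|\{z \in K \mid |\nabla u_x(z)|<t\}| \le Ct^{\theta_3}$ for all $x \in \X^\beta$ and $t>0$.
\end{lemma}

\begin{proof}
    We use \cite[Lemma 5.2]{lm}; see also \cite{gl}.
    Let $u$ solve a divergence-form elliptic equation with Lipschitz coefficients in the $20d$-fold dilate of a cube $Z$.
    Suppose that $\sup_{B(z,10dr)}|\nabla u| \le D\sup_{B(z,r)}|\nabla u|$ for all $z \in Z$ and all $r$ up to the side length of $Z$.
    Then the subset of $Z$ where $|\nabla u|<t\sup_Z|\nabla u|$ has measure at most $Ct^{\theta_3}$, with constants depending only on $D$, $Z$, and the ellipticity and Lipschitz bounds.
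    By the almost monotonicity of the doubling index \cite[(20)]{lm}, it is enough to bound the doubling ratios for radii in a fixed compact subinterval of $(0,\infty)$.

    Cover $K$ by finitely many small cubes.
    We already have interior upper bounds on $\nabla u_x$, so we only need a uniform lower bound on $\norm{\nabla u_x}_{L^2(B)}$ for interior balls $B$ of a fixed radius.
    This norm is positive by unique continuation, since $u_x$ is not constant.
    It is continuous in the centre of $B$ and in $x \in C(\bar\Omega)$.
    As $\X^\beta$ is compact in $C(\bar\Omega)$, the lower bound is uniform.
\end{proof}

Algorithm~\ref{alg:direct} puts these steps together.
In it, $J$ runs over the $d(d-1)/2$ elementary skew-symmetric matrices, which satisfy $\sum_JJ^\top J=(d-1)\Id$.

\begin{algorithm}[t]
    \caption{Direct reconstruction from a finite window}
    \label{alg:direct}
    \begin{algorithmic}[1]
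        \Require The flow $v$, the frames $y_1,\ldots,y_N$, and the corruption level $\delta$.
        \State Set $r:=\delta^{\theta_2/(d+3m+\beta)}$ and $\lambda:=r^{\beta/2}$. Pick a finite $r$-net in $K$.
        \For{each point $z$ of the net, and each $J$}
            \State For each probe $\psi^1,\ldots,\psi^l$, form $r^{-d}\sum_k\pi_ky_k$ by Corollary~\ref{cor:jets}, with the fields of Lemma~\ref{lemma:freeze}.
            \State Apply $\mathcal L$ to these numbers to obtain $(\hat Q,\hat P)$.
            \State Let $\hat S$ minimise $\norm{Q(S)-\hat Q}$ over traceless symmetric $d\times d$ matrices $S$.
            \State Set $\hat b_J(z):=(M(\hat S)+\lambda\Id)^{-1}\hat P$.
        \EndFor
        \State Return $\hat g:=(d-1)^{-1}\sum_JJ^\top\hat b_J$, extended to $K$ by its value at a nearest net point.
    \end{algorithmic}
\end{algorithm}

\begin{theorem}[H\"older stable reconstruction]
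    \label{thm:holder}
    Suppose Assumption~\ref{ass:exc} holds.
    There exist $\theta,\delta_0,C>0$ such that for all $x \in \X^\beta$, and all data satisfying \eqref{eq:noise} with $\delta \le \delta_0$, the output of Algorithm~\ref{alg:direct} satisfies
    \begin{equation}
        \label{eq:grad-error}
        \norm{\hat g-\nabla\log x}_{L^{2d}(K)} \le C\delta^\theta.
    \end{equation}
    If, moreover, $x=x_*$ outside $K$ for a known $x_* \in \X^\beta$, then
    \[
        \hat x:=x_*\exp\Bigl(\sum_{i=1}^d\partial_iG*\bigl[1_K(\hat g_i-\partial_i\log x_*)\bigr]\Bigr)
        \quad\text{satisfies}\quad
        \norm{\hat x-x}_{L^\infty(\Omega)} \le C\delta^\theta.
    \]
\end{theorem}

\begin{proof}
    Fix $J$ and $z \in K$.
    Let $b$ and $e$ be given by \eqref{eq:be}, let $S=S(b,e)$, and let the hatted quantities be those of the net point assigned to $z$.
    The fields of Lemma~\ref{lemma:freeze} satisfy $\norm{w_i}_{C^m} \le Cr^{-m}$.
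    The error from Corollary~\ref{cor:jets} is therefore at most $Cr^{-d-3m}\delta^{\theta_2}=Cr^\beta$ after scaling by $r^{-d}$.
    The error from Lemma~\ref{lemma:freeze} is of the same order.
    So is that of moving from the net point to $z$, because $b$ and $e$ are $\beta$-H\"older.
    Lemma~\ref{lemma:algebra}\,(i) now gives
    \[
        \norm{\hat Q-Q(S)}+|\hat P-M(S)b| \le C\lambda^2.
    \]
    By Lemma~\ref{lemma:algebra}\,(ii), a minimiser $\hat S$ exists.
    It satisfies $\norm{Q(\hat S)-Q(S)} \le 2\norm{\hat Q-Q(S)}$, whence $|M(\hat S)-M(S)| \le C\lambda^2$.
    We thus have both $M(\hat S) \ge 0$ and $M(\hat S) \ge (c|S|^2-C\lambda)\Id$.
    A convex combination of these bounds, and \eqref{eq:S}, yield
    \[
        M(\hat S)+\lambda\Id \ge c(|b|^2|e|^2+\lambda)\Id.
    \]
    Now $(M(\hat S)+\lambda\Id)(\hat b_J-b)=\hat P-M(\hat S)b-\lambda b$.
    Since $b$ and $e$ are bounded, it follows that
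    \[
        |\hat b_J-b| \le C\frac{\lambda^2+\lambda|b|}{|b|^2|e|^2+\lambda} \le C\min\{1,\sqrt\lambda/|e|\}.
    \]
    The error is thus bounded everywhere.
    By Lemma~\ref{lemma:sublevel}, it is at most $C\lambda^{1/4}$ outside a set of measure $C\lambda^{\theta_3/4}$.
    As $\lambda$ is a positive power of $\delta$, this proves \eqref{eq:grad-error}.

    If $x=x_*$ outside $K$, then $\log(x/x_*)=\sum_i\partial_iG*\partial_i\log(x/x_*)$.
    Hence
    \[
        \log(\hat x/x)=\sum_i\partial_iG*[1_K(\hat g_i-\partial_i\log x)].
    \]
    Since $\nabla G \in L^{2d/(2d-1)}_{\mathrm{loc}}$, H\"older's inequality and \eqref{eq:grad-error} finish the proof.
\end{proof}

\begin{corollary}[H\"older stability]
    \label{cor:holder}
    Suppose Assumption~\ref{ass:exc} holds.
    Then, for all $x,\tilde x \in \X^\beta$ that agree outside $K$,
    \begin{equation}
        \label{eq:holder}
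        \norm{x-\tilde x}_{L^\infty(\Omega)} \le C\norm{f_x-f_{\tilde x}}_{C([0,1])}^\theta.
    \end{equation}
\end{corollary}

\begin{proof}
    We may assume that $\norm{f_x-f_{\tilde x}}<\delta_0$.
    For any $\delta$ between these two numbers, and large $N$, the data $y_k=f_x(k/N)$ satisfy \eqref{eq:noise} for both conductivities.
    Apply Theorem~\ref{thm:holder} to both with $x_*=\tilde x$, and use the triangle inequality.
\end{proof}

\begin{remark}[Noise of constant size]
    Let the $n_k$ be independent and centred, with variance at most $\varsigma^2$.
    By Kolmogorov's maximal inequality, \eqref{eq:noise} holds for $\delta=2N^{-1/3}$ with probability at least $1-\varsigma^2N^{-1/3}$.
    The error then decays like a power of the frame rate, although no single frame becomes more accurate.
\end{remark}

\subsection{Limits of a finite window}
\label{sec:holder:limits}

Both the finite smoothness of the flow and some prior on the conductivity are necessary.

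\begin{theorem}
    \label{thm:limits}
    Let $v \in \V_q$.
    \begin{enumerate}[label=(\roman*),nosep]
        \item If \eqref{eq:holder} holds for all $x,\tilde x \in \X^\beta$ that agree outside $K$, then $\theta \le (1+\beta)/(d(q+1))$.
        In particular, if $v \in C^\infty([0,1]\times\bar\Omega)$, it holds for no $\theta>0$.
        \item There are pairs $x,\tilde x \in \X$ with $\norm{x-\tilde x}_{L^1} \ge c$ for which $\norm{f_x-f_{\tilde x}}_{C([0,1])}$ is arbitrarily small.
    \end{enumerate}
\end{theorem}

\begin{proof}
    By Lemma~\ref{lemma:signal} and \eqref{eq:bounds}, the signals of all $x \in \X$ lie in a bounded subset of $C^{q+1}([0,1])$.
    Such a set is covered by $\exp(C\epsilon^{-1/(q+1)})$ balls of radius $\epsilon$ in the uniform norm.
    Since $\X$ contains an infinite $L^1$-separated set, (ii) follows.

    For (i), place $L \ge cr^{-d}$ disjoint smooth bumps of width $r$ and height $cr^{1+\beta}$ in $K$.
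    Adding any subset of them to $(x_m+x_M)/2$ gives $2^L$ members of $\X^\beta$, at mutual distances of at least $cr^{1+\beta}$.
    If $\epsilon=C'r^{d(q+1)}$ with $C'$ large, two of their signals lie in the same ball.
    Then \eqref{eq:holder} gives $r^{1+\beta} \le Cr^{\theta d(q+1)}$.
    Let $r\to0$.
\end{proof}

\section{The infinite time horizon}
\label{sec:infinite}

Both obstructions of Theorem~\ref{thm:limits} disappear on an infinite horizon.
Given time, the fluid can be drawn into thin layers along the current lines.
Such layers conduct in parallel, so the electrodes see arithmetic means, which are linear in $x$.
We make this precise in Section~\ref{sec:infinite:lam}.
We then deduce Lipschitz stability in Section~\ref{sec:infinite:lip}, and the optimal online rate in Sections~\ref{sec:infinite:alg} and~\ref{sec:infinite:lower}.

Let $\Grp$ be the group generated by the maps $e^w$ with $w \in \D$.
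Any sequence $\phi_1,\phi_2,\ldots$ in $\Grp$ consists of the flow maps, at integer times, of a smooth incompressible flow.

\subsection{Measuring linear functionals}
\label{sec:infinite:lam}

We call a linear operator $P$ on $L^1(\Omega)$ \emph{averaging} if it preserves positivity, constants, and integrals.
It then maps $\X$ into $\X$.

\begin{lemma}[Lamination]
    \label{lemma:lam}
    Let $P$ be averaging, $\K \subset \X$ compact in $L^1$, and $\epsilon>0$.
    Let $\breve x \in L^\infty(\Omega)$ have a positive lower bound, and put $E:=\nabla u_{\breve x}$.
    Then there is $\phi \in \Grp$ such that for all $x \in \K$,
    \[
        -\int_\Omega\frac{(Px-\breve x)^2}{Px}|E|^2-\epsilon
        \le W(x\circ\phi^{-1})-W(\breve x)-\int_\Omega(Px-\breve x)|E|^2
        \le \epsilon.
    \]
\end{lemma}

\begin{proof}
    We first construct $\phi_n \in \Grp$ such that, for all $f,\rho \in L^\infty(\Omega)$, the functions $h_n:=f\circ\phi_n^{-1}-Pf$ satisfy
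    \begin{equation}
        \label{eq:lam}
        \int_\Omega\rho h_n\to0
        \quad\text{and}\quad
        \sup_{\norm{\eta}_{H^1} \le 1}\Bigl|\int_\Omega\rho h_nE\cdot\nabla\eta\Bigr|\to0.
    \end{equation}
    Both quantities change little, uniformly in $n$, under bounded $L^1$-small changes of $f$, $\rho$, or $h_n$, and under $L^2$-small changes of $E$.
    By a diagonal argument, it is thus enough to make them arbitrarily small for finitely many smooth $\rho$, and for the indicators $f=1_{D_i}$ of a finite partition of $\Omega$.

    The functions $p_i:=P1_{D_i}$ are non-negative, sum to one, and have integrals $|D_i|$.
    Cut $\Omega$ into cells $Z$ by a fine cubic grid, and replace the $p_i$ by their cell averages.
    Replace $E$ by $\sum_Z\chi_ZE_Z$, where $E_Z \in \R^d$ and $\chi_Z \in C_c^\infty(Z)$.
    In each cell, choose a unit vector orthogonal to $E_Z$, and slice the cell into thin slabs normal to that vector.
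    Slice each slab in the same direction into layers with the volume fractions $p_i$.
    Let $D_i'$ be the union of all the $i$th layers.
    Then $|D_i'|=|D_i|$, and $h:=1_{D_i'}-p_i$ tends weakly to zero in $L^2$ as the slabs become thinner.
    Moreover, $E_Z\cdot\nabla h=0$ in $Z$ in the sense of distributions, so
    \[
        \int_Z\rho h\chi_ZE_Z\cdot\nabla\eta=-\int_Zh\eta\,E_Z\cdot\nabla(\rho\chi_Z).
    \]
    This tends to zero uniformly over the unit ball of $H^1(\Omega)$, which is compact in $L^2(\Omega)$.
    Finally, Lemma~\ref{lemma:swap} provides a map in $\Grp$ that takes each $D_i$ to $D_i'$ up to arbitrarily small measure.
    This establishes \eqref{eq:lam}.

    We claim that $\phi=\phi_n$ works for large $n$.
    By compactness, it suffices to check the bounds in the limit, with $\epsilon=0$, along any subsequence for which some $x_n \in \K$ converge in $L^1$ to an $x$.
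    Write $\tilde x_n:=x_n\circ\phi_n^{-1}$.
    Then \eqref{eq:lam} also holds for $h_n=\tilde x_n-Px$.
    In particular, $\tilde x_n\to Px$ weakly-$*$ in $L^\infty$.
    By \eqref{eq:energy},
    \[
        W(\tilde x_n)-W(\breve x)-\int_\Omega(\tilde x_n-\breve x)|E|^2
        =\min_\eta\Bigl(2\int_\Omega(\tilde x_n-\breve x)E\cdot\nabla\eta+a_{\tilde x_n}(\eta,\eta)\Bigr).
    \]
    The minimum is non-positive, which gives the upper bound.
    For the lower bound, set $\rho:=\breve x/Px$, and split $\tilde x_n-\breve x=(1-\rho)\tilde x_n+\rho h_n$.
    The minimisers are bounded in $H^1$, so by \eqref{eq:lam} the term $\rho h_n$ contributes $o(1)$.
    By Young's inequality, the rest is at least $-\int_\Omega(1-\rho)^2\tilde x_n|E|^2$.
    This converges to $-\int_\Omega(1-\rho)^2(Px)|E|^2$, which is the claimed bound.
\end{proof}

To tell parts of the fluid apart, the electrodes must be more sensitive to some locations than to others.

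\begin{lemma}
    \label{lemma:nonconstant}
    For a constant conductivity $\mu>0$, the function $|\nabla u_\mu|$ is not constant.
\end{lemma}

\begin{proof}
    Otherwise $0=\Delta|\nabla u_\mu|^2=2|\nabla^2u_\mu|^2$, so $u_\mu$ is affine with a gradient $E \ne 0$.
    Let $z \in \partial\Omega$ maximise $u_\mu$ over $\bar\Omega$.
    Then $\nu(z)=E/|E|$, so $E\cdot\nu>0$ on a small boundary neighbourhood of $z$.
    By \eqref{eq:cem}, almost all of this neighbourhood is covered by electrodes, and hence by a single $\Sigma_i$.
    By continuity, $u_\mu+\zeta_i\mu E\cdot\nu$ is constant on it.
    Both terms are maximal at $z$, so $u_\mu$ is maximal on the whole neighbourhood.
    The maximisers thus form an open and closed subset of $\partial\Omega$.
    But no component of $\partial\Omega$ lies in a hyperplane.
\end{proof}

The next lemma compares a guess $\mu$ of $\mean x$, or a guess $\gamma$ of $\mean{bx}$, with the truth, using one frame.

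\begin{lemma}[Comparison measurements]
    \label{lemma:compare}
    There are constants $0<c_1 \le c_2$ and $C_0$, and functions $a_\mu \in L^\infty(\Omega)$, such that the following hold for every $\mu \in [x_m,x_M]$, every $L^1$-compact $\K \subset \X$, and every $\epsilon>0$.
    \begin{enumerate}[label=(\roman*)]
        \item There is $\phi \in \Grp$ such that each $x \in \K$ satisfies, for some $c_x \in [c_1,c_2]$,
        \[
            |W(x\circ\phi^{-1})-W(\mu)-c_x(\mean x-\mu)| \le \epsilon.
        \]
        \item If $b \in L^\infty(\Omega)$ with $|b| \le 1$ and $\mean b=0$, and if $|\gamma| \le x_M$, there is $\phi \in \Grp$ such that each $x \in \K$ satisfies, for some $c_x \in [c_1,c_2]$,
        \[
            |W(x\circ\phi^{-1})-W(\mu+\gamma a_\mu)-c_x(\mean{bx}-\gamma)| \le C_0|\mean x-\mu|+\epsilon.
        \]
    \end{enumerate}
\end{lemma}

\begin{proof}
    Write $p_\mu:=|\nabla u_\mu|^2$.
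    This function depends continuously on $\mu$ in $L^1$.
    By Lemma~\ref{lemma:nonconstant} and compactness, $\norm{p_\mu-\mean{p_\mu}}_{L^1} \ge 2c_0>0$ for all $\mu \in [x_m,x_M]$.
    In particular, $\int_\Omega p_\mu$ is bounded above and away from zero.

    (i): Apply Lemma~\ref{lemma:lam} with $Pf=\mean f$ and $\breve x=\mu$.
    Up to $\epsilon$, the difference $W(x\circ\phi^{-1})-W(\mu)$ lies between $(\mean x-\mu)\int_\Omega p_\mu$ and $\mu/\mean x$ times this number.

    (ii): For $0<\kappa \le x_m/(2x_M)$, set
    \[
        a_\mu:=\tfrac\kappa2(\sigma-\mean\sigma),
        \quad\text{where}\quad
        \sigma:=\sign(p_\mu-\mean{p_\mu}).
    \]
    Then $|a_\mu| \le \kappa$, $\mean{a_\mu}=0$, and $\int_\Omega a_\mu p_\mu \ge c_0\kappa$.
    The operator $Pf:=\mean f+a_\mu\mean{bf}$ is averaging, since its kernel is proportional to $1+a_\mu(z)b(z') \ge 0$.
    Take $\breve x:=\mu+\gamma a_\mu \ge x_m/2$.
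    Its field satisfies $\norm{E-\nabla u_\mu}_{L^2} \le C\kappa$, so
    \[
        c_0\kappa-C\kappa^2 \le \int_\Omega a_\mu|E|^2 \le C\kappa,
    \]
    with $C$ independent of $\kappa$.
    We have $Px-\breve x=\Delta_0+\Delta_1a_\mu$ for $\Delta_0:=\mean x-\mu$ and $\Delta_1:=\mean{bx}-\gamma$.
    Both numbers are bounded by $2x_M$.
    Lemma~\ref{lemma:lam} therefore gives
    \[
        \Bigl|W(x\circ\phi^{-1})-W(\breve x)-\Delta_1\int_\Omega a_\mu|E|^2\Bigr| \le C|\Delta_0|+C\kappa^2|\Delta_1|+\epsilon.
    \]
    Fix $\kappa$ so small that $2C\kappa^2 \le c_0\kappa/2$, and absorb the term $C\kappa^2|\Delta_1|$ into the factor $c_x$.
\end{proof}

\subsection{Lipschitz stability}
\label{sec:infinite:lip}

We call a flow \emph{transitive} if every element of $\Grp$ is the uniform limit of a subsequence of $(\phi_k)_{k \in \N}$.
For $n \in \N$ and $\epsilon>0$, let $\mathscr F_{n,\epsilon}$ be the set of smooth divergence-free fields on $[0,\infty)\times\bar\Omega$ that vanish on $\partial\Omega$, and whose space-time derivatives of orders $0,\ldots,n$ are bounded by $\epsilon$.
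With $C^\infty$ convergence on bounded time intervals, this is a complete metric space.

\begin{theorem}[Lipschitz stability]
    \label{thm:lipschitz}
    The transitive flows form a dense $G_\delta$ subset of each $\mathscr F_{n,\epsilon}$.
    For every transitive flow,
    \[
        \norm{x-\tilde x}_{L^1(\Omega)} \le C\limsup_{k\to\infty}|f_x(k)-f_{\tilde x}(k)|
        \quad\text{for all}\quad x,\tilde x \in \X.
    \]
    The constant depends only on $x_m$, $x_M$, and the data of \eqref{eq:cem}.
\end{theorem}

\begin{proof}
    For $\phi \in \Grp$ and $l \ge 1$, consider the fields with $\norm{\phi_k-\phi}_\infty<1/l$ for some $k \ge l$.
    They form an open set, which we show to be dense.
    Given $v$ and $T$, multiply $v$ by a function of time that equals a constant slightly below one on $[0,T]$, and then slowly decreases to zero.
    Next retrace the resulting path of flow maps back to the identity.
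    Then follow the flows that compose $\phi$, and come to rest.
    With slow smooth changes of the time variable, the new field stays in $\mathscr F_{n,\epsilon}$.
    Since $\Grp$ is separable in the uniform norm, Baire's theorem proves the first claim.

    Let $D$ be the upper limit in the statement.
    If $\phi_{k_j}\to\phi$ uniformly, approximation of $x$ by continuous functions shows that $x\circ\phi_{k_j}^{-1}\to x\circ\phi^{-1}$ in $L^1$.
    By \eqref{eq:continuity} and transitivity,
    \[
        |W(x\circ\phi^{-1})-W(\tilde x\circ\phi^{-1})| \le D
        \quad\text{for all}\quad \phi \in \Grp.
    \]
    Put $h:=x-\tilde x$.
    We apply Lemma~\ref{lemma:compare} with $\K=\{x,\tilde x\}$, $\mu=\mean{\tilde x}$, and $\gamma=\mean{b\tilde x}$, and let its tolerance tend to zero.
    The two parts give
    \[
        c_1|\mean h| \le D
        \quad\text{and}\quad
        c_1|\mean{bh}| \le D+C_0|\mean h|.
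    \]
    For $b:=\frac12(\sign h-\mean{\sign h})$, we conclude that $\mean{|h|} \le 2|\mean{bh}|+|\mean h| \le CD$.
\end{proof}

\subsection{A single-loop online algorithm}
\label{sec:infinite:alg}

Theorem~\ref{thm:lipschitz} does not say how many frames are needed.
To find out, we now choose $\phi_k \in \Grp$ from the earlier frames, and observe
\begin{equation}
    \label{eq:online-data}
    y_k=W(x\circ\phi_k^{-1})+n_k.
\end{equation}
Conditionally on the past, $n_k$ has mean zero and variance at most $\varsigma^2$.
For $s \in (0,1]$ and $R>0$, we consider the class
\[
    \K^s:=\Bigl\{x \in \X \Bigm| \int_{\Omega\cap(\Omega-z)}|x(p+z)-x(p)|\,dp \le R|z|^s \text{ for all } z \in \R^d\Bigr\}.
\]
It is compact in $L^1$ by the Kolmogorov--Riesz theorem.
For $s=1$ and suitable $R$, it contains any subset of $\X$ of uniformly bounded total variation.

Enclose $\Omega$ in a cube $Z_0$.
Let $\chi_1,\chi_2,\ldots$ be the $\pm1$-valued Walsh functions of $Z_0$, ordered so that the first $2^{ld}$ of them span the functions that are constant on the dyadic subcubes of level $l$.
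On $\Omega$, set
\[
    b_j:=\tfrac12(\chi_j-\mean{\chi_j}),
    \qquad
    \bar\gamma_0:=\mean x,
    \qquad
    \bar\gamma_j:=\mean{b_jx}
    \quad (j \ge 1).
\]
The Walsh expansion of $(x-\mean x)1_\Omega$ then gives
\begin{equation}
    \label{eq:walsh}
    x=\bar\gamma_0+\frac{2|\Omega|}{|Z_0|}\sum_{j \ge 1}\bar\gamma_j\chi_j
    \quad\text{in } L^2(\Omega).
\end{equation}
Let $L_k$ be the largest number of the form $2^{ld}$, $l \ge 0$, that does not exceed $k^{d/(2s+2d)}$.
Algorithm~\ref{alg:online} corrects one coefficient of \eqref{eq:walsh} per frame.
It needs solutions of \eqref{eq:cem} only for the two-parameter family of conductivities $\mu+\gamma a_\mu$, which does not depend on $x$.
The maps of Lemma~\ref{lemma:swap} come from a fixed countable set.
We always take the first suitable one, so that $\phi_k$ depends measurably on the past.

\begin{algorithm}[t]
    \caption{Single-loop online reconstruction with feedback stirring}
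    \label{alg:online}
    \begin{algorithmic}[1]
        \Require Intervals $I_0:=[x_m,x_M]$ and $I_j:=[-x_M,x_M]$ for $j \ge 1$. Step lengths $\tau_n:=2/(c_1n+2c_2)$.
        \State Set $\gamma_0:=x_m$, and $\gamma_j:=0$ for $j \ge 1$.
        \For{$k=1,2,\ldots$}
            \If{$k$ is odd}
                \State Set $j:=0$ and $\breve y:=W(\gamma_0)$.
                \State Take $\phi_k$ from Lemma~\ref{lemma:compare}\,(i) with $(\mu,\K,\epsilon)=(\gamma_0,\K^s,1/k)$.
            \Else
                \State Let $j$ be the first least-visited index in $\{1,\ldots,L_k\}$, and $\breve y:=W(\gamma_0+\gamma_ja_{\gamma_0})$.
                \State Take $\phi_k$ from Lemma~\ref{lemma:compare}\,(ii) with $(\mu,\K,\epsilon,b,\gamma)=(\gamma_0,\K^s,1/k,b_j,\gamma_j)$.
            \EndIf
            \State Measure $y_k$. If this is the $n$th visit to $j$, set $\gamma_j:=\proj_{I_j}(\gamma_j+\tau_n(y_k-\breve y))$.
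            \State Output $x^k:=\bigl(\gamma_0+2|\Omega||Z_0|^{-1}\sum_{1 \le i \le L_{\lceil k/2\rceil}}\gamma_i\chi_i\bigr)\circ\phi_k^{-1}$.
        \EndFor
    \end{algorithmic}
\end{algorithm}

\begin{theorem}[Online rate]
    \label{thm:rate}
    For the data \eqref{eq:online-data}, Algorithm~\ref{alg:online} satisfies
    \[
        \sup_{x \in \K^s}\E\norm{x^k-x\circ\phi_k^{-1}}_{L^1(\Omega)} \le Ck^{-s/(2s+2d)}
        \quad\text{for all}\quad k \ge 1.
    \]
\end{theorem}

\begin{proof}
    The order of the visits is deterministic.
    Fix $j$, and let $\Delta_n:=\bar\gamma_j-\gamma_j$ after the $n$th visit to $j$, which occurs at a frame $k \ge n$.
    We first show that
    \begin{equation}
        \label{eq:rm}
        \E\Delta_n^2 \le C/(n+1),
    \end{equation}
    with $C$ independent of $j$.
    Let $r_n$ be the right-hand side in the part of Lemma~\ref{lemma:compare} used at this visit.
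    Since $c_2\tau_n \le 1$, that lemma gives
    \[
        |\Delta_{n-1}-\tau_n(W(x\circ\phi_k^{-1})-\breve y)| \le (1-c_1\tau_n)|\Delta_{n-1}|+\tau_nr_n.
    \]
    The projection does not increase the distance to $\bar\gamma_j \in I_j$, and the noise is conditionally centred.
    By the convexity of the square,
    \[
        \E\Delta_n^2 \le (1-c_1\tau_n)\E\Delta_{n-1}^2+c_1^{-1}\tau_n\E r_n^2+\tau_n^2\varsigma^2.
    \]
    Suppose that $\E r_n^2 \le C/n$.
    With $t:=n+2c_2/c_1$, we then get $\E\Delta_n^2 \le (1-2/t)\E\Delta_{n-1}^2+C/t^2$.
    By induction, $\E\Delta_n^2 \le C'/t$, which is \eqref{eq:rm}.
    For $j=0$, the supposition holds since $r_n=1/k$.
    Before an even frame $k$, the index $0$ has been visited $k/2$ times.
    Thus \eqref{eq:rm} for $j=0$ gives $\E r_n^2 \le C/k \le C/n$ for all $j \ge 1$ as well.

    Now let $k \ge 4$, put $L:=L_{\lceil k/2\rceil}$, and suppose that an index $1 \le j \le L$ has been visited $n$ times after frame $k$.
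    It was eligible at all even frames from $\lceil k/2\rceil$ to $k$, and there are at least $\lfloor k/4\rfloor$ of these.
    Each of them went to an index with at most $n$ earlier visits.
    Hence $(n+1)L_k \ge \lfloor k/4\rfloor$, and \eqref{eq:rm} gives $\E(\bar\gamma_j-\gamma_j)^2 \le CL_k/k$.

    The $L$th partial sum in \eqref{eq:walsh} averages $(x-\mean x)1_\Omega$ over cubes of side $CL^{-1/d}$.
    A translation by $z$ changes this function by at most $C|z|^s$ in $L^1$.
    The truncation error is therefore at most $CL^{-s/d}$.
    Using the orthogonality of the $\chi_j$, and that $\phi_k$ preserves volume, we obtain
    \[
        \E\norm{x^k-x\circ\phi_k^{-1}}_{L^1} \le C\bigl(k^{-1/2}+L^{-s/d}+(LL_k/k)^{1/2}\bigr).
    \]
    Both $L$ and $L_k$ are comparable to $k^{d/(2s+2d)}$, which gives the claim.
    For $k<4$, the error is bounded.
\end{proof}

\subsection{Optimality of the rate}
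\label{sec:infinite:lower}

For the lower bound, we allow richer data.
Each frame may return finitely many fixed linear combinations of the powers \eqref{eq:power} for finitely many fixed potential patterns.
By polarisation, this includes all electrode currents for these patterns, and thus the measurements used in \cite{jnv}.
The proof applies Assouad's method to adaptive designs, as in \cite{acd}.

\begin{theorem}[Minimax lower bound]
    \label{thm:lower}
    Suppose that each of these measurements carries independent Gaussian noise of variance $\varsigma^2>0$.
    Let the volume-preserving diffeomorphisms $\phi_1,\phi_2,\ldots$ be chosen by any rule from the past frames.
    Then every estimator $\hat x^k$ of $x$ based on $k$ frames satisfies
    \[
        \sup_{x \in \K^s}\E\norm{\hat x^k-x}_{L^1(\Omega)} \ge ck^{-s/(2s+2d)},
    \]
    where $c>0$ is independent of $k$, the rule, and the estimator.
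\end{theorem}

\begin{proof}
    Let $\bar x:=(x_m+x_M)/2$.
    The bilinear form of \eqref{eq:cem} with conductivity $\bar x$ defines an isomorphism from $W^{1,4}(\Omega)$ to $W^{1,4/3}(\Omega)^*$.
    Indeed, it is injective, and it is a compact perturbation of the Neumann operator $\bar x(1-\Delta)$, which is such an isomorphism on a smooth domain.
    By a Neumann series,
    \begin{equation}
        \label{eq:L4}
        \norm{\nabla u_x}_{L^4(\Omega)} \le C
        \quad\text{whenever}\quad
        \norm{x-\bar x}_{L^\infty} \le c.
    \end{equation}

    Place $L$ disjoint translates $\psi_i$ of a smooth non-negative bump of width $r$ and height $h=c'r^s$ in $\Omega$, where $L$ is comparable to $r^{-d}$.
    For $\sigma \in \{0,1\}^L$, set $x_\sigma:=\bar x+\sum_i\sigma_i\psi_i$.
    If $c'$ is small, then $x_\sigma \in \K^s$, and \eqref{eq:L4} applies to all its rearrangements.
    Let $\sigma^i$ be $\sigma$ with its $i$th entry changed.
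    Fix a potential pattern and a volume-preserving $\phi$, and let $E$ be the field of $x_\sigma\circ\phi^{-1}$.
    The sets $\phi(\operatorname{supp}\psi_i)$ are disjoint and have measure at most $Cr^d$.
    By \eqref{eq:continuity}, the Cauchy--Schwarz inequality, and \eqref{eq:L4},
    \[
        \sum_{i=1}^L|W(x_{\sigma^i}\circ\phi^{-1})-W(x_\sigma\circ\phi^{-1})|^2
        \le Ch^2r^d\sum_{i=1}^L\int_{\phi(\operatorname{supp}\psi_i)}|E|^4
        \le Ch^2r^d.
    \]
    Let $\mathbb P_\sigma$ be the law of the first $k$ frames for $x=x_\sigma$.
    Since the last bound is uniform in $\phi$, the chain rule for the Kullback--Leibler divergence gives
    \[
        \frac1L\sum_{i=1}^L\operatorname{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^i}) \le Ckr^{2s+2d}.
    \]
    Take $r=c''k^{-1/(2s+2d)}$ with $c''$ small.
    By Pinsker's and Jensen's inequalities, the total variation distance $\operatorname{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})$ is then at most $1/2$ on average over $\sigma$ and $i$.
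    By the triangle inequality, the expected $L^1$ errors on $\operatorname{supp}\psi_i$ under $\sigma$ and under $\sigma^i$ sum to at least $\norm{\psi_i}_{L^1}(1-\operatorname{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i}))$.
    Summing over $i$ and averaging over $\sigma$ bounds the risk from below by $L\norm{\psi_1}_{L^1}/4 \ge cr^s$.
\end{proof}

\appendix

\section{Technical results on incompressible flows}
\label{sec:technical}

We first verify the excitation condition.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
    Let $m:=s_0+5d$.
    The singular values of the embedding $H^m(\Omega)\hookrightarrow H^{s_0}(\Omega)$ are $O(i^{-5})$, and so are those of its restriction to the closure of $\D$.
    Hence the closure of $\D$ in $V$ has an orthonormal basis $(\xi_i)_{i \ge 1}$ with
    \begin{equation}
        \label{eq:coefficients}
        |(w,\xi_i)_V| \le Ci^{-5}\norm{w}_{C^m}
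        \qquad (w \in \D).
    \end{equation}
    With independent standard Brownian motions $B_i$, let $B:=\sum_ii^{-2}B_i\xi_i$.
    By Kolmogorov's criterion, its paths lie in $C^{0,\alpha}([0,1];V)$.
    Let $\tilde v$ be the $q$-fold time integral of $B$.
    After replacing $v_0$ by $v_0/\epsilon$, we may assume that $\epsilon=1$.
    Put $F:=\partial_t^qv_0+B$.

    Consider the intervals $I=[j4^{-l},(j+1)4^{-l}] \subset [0,1]$.
    Divide each into $n=|I|^{-1/2}$ equal parts, and write $\mathrm d_j$ for the increment over the $j$th part.
    Define $Y_{i,I} \in V$ and $M_{i,I} \ge 0$ by
    \begin{equation}
        \label{eq:correlation}
        \frac1{|I|}\sum_{j=1}^n\mathrm d_jB_i\;\mathrm d_jF=i^{-2}\xi_i+Y_{i,I}
        \quad\text{and}\quad
        M_{i,I}:=\frac1{|I|}\sum_{j=1}^n|\mathrm d_jB_i|.
    \end{equation}
    The $n$ terms $|I|^{-1}\mathrm d_jB_i\,\mathrm d_jF$ are independent, and each has mean $i^{-2}\xi_i/n$.
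    For any finite $p \ge 2$, their norms in $L^p(\mathbb P;V)$ are at most $C_p|I|^{-1}(|I|/n)^{1/2+\alpha}$.
    The Marcinkiewicz--Zygmund inequality in the Hilbert space $V$, and the triangle inequality, respectively, give
    \[
        \norm{Y_{i,I}}_{L^p(\mathbb P;V)} \le C_pn^{1/2}|I|^{-1}(|I|/n)^{9/10}=C_p|I|^{1/10},
        \qquad
        \norm{M_{i,I}}_{L^p(\mathbb P)} \le C_p|I|^{-3/4}.
    \]
    There are $4^l$ intervals of length $4^{-l}$.
    Therefore
    \[
        \sum_{i,I}i^{-40}\Bigl[\bigl(|I|^{-1/20}\norm{Y_{i,I}}_V\bigr)^{40}+\bigl(|I|^{19/20}M_{i,I}\bigr)^{40}\Bigr]
    \]
    has finite expectation.
    Almost surely, there is thus a finite $\Xi$ such that
    \[
        \norm{Y_{i,I}}_V \le \Xi i|I|^{1/20}
        \quad\text{and}\quad
        M_{i,I} \le \Xi i|I|^{-19/20}
        \quad\text{for all $i$ and $I$}.
    \]
    Multiply the first equation of \eqref{eq:correlation} by $i^2(w,\xi_i)_V$, and sum over $i$.
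    By \eqref{eq:coefficients}, this represents $w$ as a combination of the increments $\mathrm d_jF$, up to an error of $C\Xi|I|^{1/20}\norm{w}_{C^m}$.
    The absolute values of the coefficients sum to at most $C\Xi|I|^{-19/20}\norm{w}_{C^m}$.
    A combination of increments is a combination of point values whose weights sum to zero.
    Every subinterval of $[0,1]$ contains one of our intervals of at least an eighth of its length.
    Assumption~\ref{ass:exc} follows with $\vartheta=1/20$.
\end{proof}

The last lemma is a version of a known approximation result; compare \cite{bg}.
We include a proof for our setting.

\begin{lemma}[Realising rearrangements]
    \label{lemma:swap}
    Let $(D_i)$ and $(D_i')$ be finite measurable partitions of $\Omega$ with $|D_i|=|D_i'|$, and let $\epsilon>0$.
    Then there is $\phi \in \Grp$ with $\sum_i|\phi(D_i)\mathbin\triangle D_i'|<\epsilon$.
    It can be taken from a fixed countable subset of $\Grp$.
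\end{lemma}

\begin{proof}
    Since $\Omega$ is connected, all but a small part of it is covered by a face-connected family of equal dyadic cubes, compactly contained in $\Omega$.
    If the cubes are small, both partitions are close in measure to colourings of this family.
    After recolouring a small fraction of the cubes, each colour occurs equally often in both colourings.
    One colouring is then obtained from the other by finitely many exchanges of neighbouring cubes.
    It suffices to realise one such exchange up to arbitrarily small measure, without moving the other cubes.

    After an affine change of coordinates, the two cubes fill $(-1,1)^d$ and meet at $\{z_1=0\}$.
    For an even integer $p$, let $\varrho(z):=(z_1^p+z_2^p)^{1/p}$.
    On $\{\varrho>0\}$, the field $(-\partial_2\varrho^2,\partial_1\varrho^2,0,\ldots,0)$ is smooth and divergence-free.
    Its orbits are the closed level curves of $(\varrho,z_3,\ldots,z_d)$.
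    As the field is odd and homogeneous of degree one in $(z_1,z_2)$, all orbits have the same period, and half a period takes $(z_1,z_2)$ to $-(z_1,z_2)$.
    Multiply the field by a smooth cut-off function of $(\varrho,z_3,\ldots,z_d)$, supported in $(0,1)\times(-1,1)^{d-2}$.
    The product is still divergence-free.
    If $p$ is large and the cut-off equals one on most of this set, the flow over half a period exchanges the cubes up to small measure.
    Countably many cubes, exponents, and cut-offs suffice for the whole construction.
\end{proof}

\end{document}
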